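\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\tr}{\mathrm{tr}\,}

\begin{document}

\title{The Minimax Rate for Estimating a Prior over a Convex Class from Noisy Learning Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Prior Estimation with Noise}
\institute{}
\maketitle

\begin{abstract}
We study the estimation of an arbitrary prior over a class of bounded functions, in Wasserstein
distance, from $T$ independent tasks with $m$ noisy labels each. For every convex class, we express
the minimax risk in terms of the fat-shattering dimension, up to factors polylogarithmic in $m$ in
the risk and in $\log T$. With enough tasks, the prior can be recovered from $m$ noisy labels per
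task about as accurately as a single function can be recovered from $m$ noise-free labels, and no
better. Convexity cannot be dropped from this statement, and we find the optimal exponents without
it. We also give an application to transfer learning from tasks much shorter than the one to be solved.
\end{abstract}

\section{Introduction}

A learner who faces many related problems can try to learn how the problems themselves are
distributed. In the Bayesian model of \emph{transfer learning} \cite{baxter,yhc13}, each task has a
target function drawn from a common unknown prior, and old tasks are useful because they reveal this
prior. Consider a service that collects a few ratings from each of its users. The ratings are too few
and too erratic to determine anyone's taste. Pooled together, they might still determine the
distribution of tastes, which is what one needs in order to serve the next user optimally.

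Yang, Hanneke, and Carbonell \cite{yhc13} proved that, for a class of VC dimension $d$, a prior is
identified by $d$ labels per task. In \cite{yhc15} they bounded the rate of convergence for smooth
priors, and extended consistency to real-valued classes of pseudo-dimension $d$. They closed by asking
how the minimax risk depends on the number $m$ of samples per task, and how a fixed budget of samples
should be divided among tasks.

That theory needs exact labels and a finite dimension. With noise, no finite $m$ identifies the prior,
even over the class of constant functions, since the data may reveal only its first $m$ moments. The
dependence on $m$ then becomes the central question. It is well understood for constant functions,
that is, for a population of $T$ coins, each tossed $m$ times. The optimal Wasserstein error is of
order $1/m$ for large $T$ \cite{lrss,tkv}, and of order $1/\sqrt{m\log T}$ over a wide range of smaller
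$T$ \cite{vkvk}. Smooth populations are treated in \cite{lk}. There are also upper bounds for a fixed
number of coins per task \cite{tkv}, and for mixtures of discrete distributions that lie in a
low-dimensional subspace \cite{lrss}. We know of no corresponding theory for general function classes.

Here we give one for all convex classes, with no condition on the prior and no knowledge of the noise
distribution. Let $\gamma_k$ be the largest margin at which the class shatters $k$ points. We show that
the minimax risk is governed by
\begin{equation}\label{eq:Psi}
\Psi(m,\ell)=\gamma_\ell+\max_{k\le \ell}\ \frac{k}{\ell}\,\min\Big\{\gamma_k,\sqrt{\ell/m}\Big\},
\qquad \ell\approx\min\{m,\log T\}.
\end{equation}
For large $T$ this is of order $\max_{k\le m}k\gamma_k/m$, which is also the rate for learning one
function in $L_1$ \emph{without noise}. For Lipschitz functions on $[0,1]^q$, for example, estimating
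each target separately gives error $m^{-1/(q+2)}$, while the prior can be estimated to within
$\tilde O(m^{-1/q})$. The formula also shows that these gains require exponentially many tasks.

The upper bound rests on approximating smoothed indicator functions by polynomials, uniformly over an
infinite-dimensional convex set. Classical theorems of this kind concern finite-dimensional balls and
tori \cite{ns,yudin}, and \cite{bk} studies approximation in mean square under log-concave measures. We
adapt the smoothing to the shape of the class, and show that metric entropy alone controls its cost.

We also treat nonconvex classes. There the risk tends to zero exactly when the fat-shattering dimension
is finite at every scale, but the rate can be polynomially slower than \eqref{eq:Psi}. Finally, we show
that over a class of pseudo-dimension $d$, past tasks with $\tilde O(d\sqrt n)$ labels suffice to
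compete with the Bayes rule on a new task with $n$ labels.

\section{The Setting}

Let $\F$ be a class of measurable functions $\X\to[-1,1]$, and let $\D$ be a distribution on $\X$. We
write $\|\cdot\|$ for the norm of $L_2(\D)$, or of a Euclidean space, and $B$ for the unit ball. A
\emph{prior} $\pi$ is any Borel probability measure on $\F$; we suppose that $(f,x)\mapsto f(x)$ is
jointly measurable. A \emph{task} consists of a target $f\sim\pi$ and examples
$(X_1,Y_1),\ldots,(X_m,Y_m)$ that are i.i.d.\ given $f$, with
\[
X_i\sim\D,\qquad |Y_i|\le 2,\qquad \E[Y_i\mid f,X_i]=f(X_i).
\]
The conditional law of $Y_i$, called the \emph{noise}, is otherwise arbitrary. Our lower bounds use
\emph{binary noise}, meaning $Y_i\in\{-2,2\}$.

An estimator $\hat\pi$ knows $\F$ and $\D$, and sees the examples of $T$ independent tasks. Arbitrary
priors cannot be estimated in total variation, so we use the Wasserstein distance
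$W(\pi,\pi')=\inf\E\rho(f,f')$, where the infimum is over couplings of $f\sim\pi$ and $f'\sim\pi'$. The
metric $\rho$ may be that of $L_1(\D)$, as in \cite{yhc15}, or that of $L_2(\D)$. We prove the upper
bounds for $L_2$ and the lower bounds for $L_1$, so they hold for both. The \emph{minimax risk} is
\[
R(m,T)=\sup_{\D}\ \inf_{\hat\pi}\ \sup_{\pi,\ \mathrm{noise}}\E\, W(\hat\pi,\pi),
\qquad R(m,\infty)=\inf_T R(m,T).
\]

Points $x_1,\ldots,x_k$ are \emph{$\gamma$-shattered} if there are levels $f_0(x_i)$ such that, for
every $z\in\{-1,1\}^k$, some $f\in\F$ has $z_i(f(x_i)-f_0(x_i))\ge\gamma$ for all $i$. The largest such
$k$ is $\fat(\gamma)$. Put $\gamma_k=\sup\{\gamma>0:\fat(\gamma)\ge k\}$, with $\sup\emptyset=0$. For
integers $1\le\ell\le m$, define $\Psi(m,\ell)$ by \eqref{eq:Psi}, and let
\[
\psi(m)=\max_{k\le m}\frac{k\gamma_k}{m},\qquad\text{so that}\qquad
\psi(m)\le\Psi(m,m)\le2\psi(m).
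\]
The letters $c,C$ denote positive universal constants, whose values may change.

Let $H(\delta)$ be the logarithm of the largest size of a \emph{$\delta$-separated} subset of $\F$, that
is, one whose pairwise $L_2(\D)$ distances exceed $\delta$. Let $\mathcal N(K,t)$ be the least number of
balls of radius $t$ that cover $K$, and let $h_K(\xi)=\sup_{v\in K}\langle\xi,v\rangle$. Throughout, $G$
is a standard Gaussian vector. Besides standard probabilistic inequalities, we use two published results.
\begin{itemize}
\item (Mendelson and Vershynin \cite{mv}.) For every $\D$ and $0<\delta<1$,
\begin{equation}\label{eq:mv}
H(\delta)\le C\,\fat(c\delta)\log(2/\delta).
\end{equation}
\item (Milman and Szarek \cite{ms}; see also \cite{ams}.) Let $a\ge2$, let $S\subseteq aB$ be a
symmetric set of at most $2^k$ points in a Euclidean space, and let $K=\conv\,S$. If
$\mathcal N(K,1)\le2^k$, then
\begin{equation}\label{eq:ms}
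\E\,h_{K\cap B}(G)\le C\sqrt k\,\log^3a .
\end{equation}
\end{itemize}

\section{An Upper Bound}\label{sec:upper}

Our main result is the following.

\begin{theorem}\label{thm:upper}
Let $\F$ be convex, $m\ge2$, and $1\le\ell\le m$. If $\log T\ge C\ell\log^2m$, then
\[
R(m,T)\le C\,\big(\Psi(m,\ell)+1/m\big)\log^8m .
\]
\end{theorem}

The proof has two parts. The first builds an estimator, for any class, from a choice of covariance for
a smoothing kernel. The second uses convexity to find a good covariance.

Fix $\D$, an integer $n$, and $\eps>0$, and suppose that
\begin{equation}\label{eq:cond}
1\le n\le m/2,\qquad \eps\ge e^{-n},\qquad H(\eps)\le n,\qquad T\ge(Cr/\eps)^{2n},
\end{equation}
where $r=\max\{\eps,\sqrt{n/m}\}$. Let $F$ be a largest $\eps$-separated subset of $\F$. It is an
$\eps$-net, and we may suppose $|F|\ge2$, since otherwise a point mass has risk at most $\eps$. Let
$E\subseteq L_2(\D)$ be the span of $F$, and define
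\[
S=\Big\{\frac{g-g'}{\max\{1,\|g-g'\|/r\}}:g,g'\in F\Big\},\qquad
\|u\|_*=\max_{v\in S\setminus\{0\}}\frac{\langle u,v\rangle}{\|v\|}.
\]
The seminorm $\|\cdot\|_*$ is at most $\|\cdot\|$, and the two agree on $F-F$. For a positive definite
operator $V$ on $E$, put $w_S(V)=\E\,h_S(V^{-1/2}G)$.

\begin{lemma}\label{lem:est}
Let $\F$ be any class, suppose \eqref{eq:cond}, and let $V\succeq\sigma^2I$ with $\sigma>0$. There is an
estimator such that, for every prior and noise,
\[
\E\,W(\hat\pi,\pi)\le C\eps+C\Big(\frac{\eps}{\sigma\sqrt n}+\frac{w_S(V)}{n}\Big)\,\E\|V^{1/2}G\|_* .
\]
\end{lemma}

\begin{lemma}\label{lem:pos}
Let $n\ge2$ be an integer, and let $S$ be a symmetric set of at most $e^n$ points in a Euclidean space.
Suppose $\log\mathcal N(\conv\,S,t)\le n/t$ for all $t\ge1$. Then some $\Gamma\succeq0$ satisfies
\[
\tr\Gamma\le C\log^4n\qquad\text{and}\qquad w_S(I/n+\Gamma)\le Cn\log^4n .
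\]
\end{lemma}

Neither bound depends on the dimension of the space. Both lemmas are proved in Appendix~\ref{app}.

\begin{proof}[of Theorem~\ref{thm:upper}]
Write $\Psi=\Psi(m,\ell)$. For a large constant $C_1$, set
\[
\lambda=C_1\log m,\qquad \eps=\lambda^2(\Psi+1/m),\qquad
n=\min\{\lceil\lambda\ell\rceil,\lfloor m/2\rfloor\}.
\]
The risk is at most $2$, so we may suppose $\eps<1/2$. Then $m>2\lambda^2$, so $n\ge\log m$ and
$\eps\ge1/m\ge e^{-n}$. Also $n\ge\ell/3$, and the hypothesis on $T$ gives
$T\ge(Cm)^{2n}\ge(Cr/\eps)^{2n}$. We claim that
\begin{equation}\label{eq:ent}
\delta\,H(\delta/2)\le n\eps\qquad\text{for all }\delta\in[\eps,r].
\end{equation}
By \eqref{eq:mv}, $H(\delta/2)\le Ck\log m$, where $k=\fat(c\delta)$. Since $c\delta>\gamma_\ell$, we
have $k<\ell$. We may suppose $k\ge1$, so that $c\delta\le\gamma_k$.

If $r=\eps$, then $\sqrt{n/m}<1/2$, which forces $n=\lceil\lambda\ell\rceil$. In this case
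$\delta=\eps$, and \eqref{eq:ent} follows from $Ck\log m\le n$. Otherwise
$\delta\le\sqrt{n/m}\le\sqrt{2\lambda\ell/m}$, and hence
\[
\delta k\le C\sqrt\lambda\,k\min\{\gamma_k,\sqrt{\ell/m}\}\le C\sqrt\lambda\,\ell\,\Psi .
\]
This gives \eqref{eq:ent} when $C_1$ is large. Taking $\delta=\eps$ in \eqref{eq:ent} completes the
verification of \eqref{eq:cond}.

Because $\F$ is convex, $K=\conv\,S$ lies in $(\F-\F)\cap rB$. Thus $\log\mathcal N(K,\delta)$ is at most
$2H(\delta/2)$, and is zero for $\delta\ge r$. By \eqref{eq:ent}, $\log\mathcal N(K/\eps,t)\le2n/t$ for
all $t\ge1$. Since $|S|\le e^{2n}$, Lemma~\ref{lem:pos} applies to $S/\eps$, with $2n$ in place of $n$.
With the resulting $\Gamma$, take $V=\eps^2(I/(2n)+\Gamma)$ and $\sigma=\eps/\sqrt{2n}$. Then
$w_S(V)\le Cn\log^4m$. Writing $V^{1/2}G$ as a sum of two independent Gaussian vectors gives
\[
\E\|V^{1/2}G\|_*\le\sigma\sqrt{2\log|S|}+\eps\sqrt{\tr\Gamma}\le C\eps\log^2m .
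\]
Lemma~\ref{lem:est} now bounds the risk by $C\eps\log^6m$. \qed
\end{proof}

\section{A Minimax Lower Bound}

The same expression bounds the risk from below, for each individual convex class.

\begin{theorem}\label{thm:lower}
Let $\F$ be convex, and let $\ell=\min\{m,\lceil2\log_2(4T)\rceil\}$. Then
\[
R(m,T)\ge c\,\Psi(m,\ell).
\]
\end{theorem}

\begin{proof}
If two priors give laws of the data at total variation distance at most $1/2$, then every estimator has
risk at least a quarter of their $W$-distance under one of them. We construct such priors by matching
moments, as in \cite{cailow,tkv,vkvk}.

For every $k$ we have $\sum_{j\le k/10}\binom kj\le2^{0.47k}$. A greedy choice therefore gives a code
$\mathcal C_k\subseteq\{0,1\}^k$ with at least $2^{k/2}$ words, any two of which differ in more than
$k/10$ places. The code has more words than there are multilinear monomials of degree at most $k/10$, so
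some nonzero signed measure on it annihilates all of these. Let $\nu_0,\nu_1$ be its normalized positive
and negative parts. They have disjoint supports, and agree on every function of at most $k/10$
coordinates.

Fix $k\le\ell$ with $\gamma_k>0$, and put $b=\lceil10\ell/k\rceil\le11\ell/k$. Let $\alpha_0$ and
$\alpha_1$ be the laws of $2J/b-1$, where $J\sim\mathrm{Binomial}(b,1/2)$ is conditioned to be even and
odd, respectively. Their moments of order less than $b$ agree, and their supports are $2/b$ apart.
Define $\mu_j$ on $[-1,1]^k$ by drawing $z\sim\nu_j$ and then drawing the coordinates independently from
$\alpha_{z_1},\ldots,\alpha_{z_k}$. In a monomial of degree at most $\ell$, at most $k/10$ variables have
exponent $b$ or more. Hence $\mu_0$ and $\mu_1$ have the same moments up to degree $\ell$. Their supports
are at least $1/(5b)\ge k/(55\ell)$ apart in the normalized $\ell_1$ distance.

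Put $a=\frac13\min\{\gamma_k,\sqrt{\ell/m}\}$, and let $\D$ be uniform on $k$ points that are
$a$-shattered with levels $f_0$. On these points, the convex hull of the $2^k$ shattering functions
contains the cube $f_0+[-a,a]^k$, since no hyperplane separates a point of the cube from all of them.
Placing $\mu_0,\mu_1$ on this cube gives priors $\pi_0,\pi_1$ on $\F$ with
$W(\pi_0,\pi_1)\ge ak/(55\ell)$.

Under binary noise, the likelihood ratio of one example, for $f$ against $f_0$, is $1+u_f$, where
\begin{equation}\label{eq:chi}
u_f(x,y)=\frac{y\,(f(x)-f_0(x))}{4+yf_0(x)},\qquad
\E_{f_0}u_f=0,\qquad \E_{f_0}u_f^2\le\frac{\|f-f_0\|^2}{3}.
\end{equation}
Expand $\prod_{i\le m}(1+u_f(X_i,Y_i))$ over subsets of $\{1,\ldots,m\}$, and integrate against
$\pi_0-\pi_1$. Different subsets give orthogonal terms, and subsets of size at most $\ell$ give zero. The
squared total variation distance for one task is thus at most
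\[
\sum_{j>\ell}\binom mj\Big(\frac{a^2}{3}\Big)^j\le\sum_{j>\ell}\Big(\frac e{27}\Big)^j\le9^{-\ell}.
\]
If $\ell=m$, the distance is zero. Otherwise $4T\le2^{\ell/2}$, and the distance for $T$ tasks is at most
$T3^{-\ell}\le1/2$. In both cases $R(m,T)\ge cak/\ell$. This accounts for the maximum in \eqref{eq:Psi},
which includes $\gamma_\ell$ when $\ell=m$.

It remains to show that $R(m,T)\ge c\gamma_\ell$ when $4T\le2^{\ell/2}$ and $\gamma_\ell>0$. Let $\D$ be
uniform on $\ell$ points that are $(\gamma_\ell/2)$-shattered. The code $\mathcal C_\ell$ supplies $4T$
functions at pairwise $L_1$ distance at least $\Delta=\gamma_\ell/10$. Arrange them in $2T$ pairs. For
$z\in\{0,1\}^{2T}$, let $\pi_z$ be uniform on the functions that $z$ selects, one from each pair. If $z$
and $z'$ differ in $j$ places, then $W(\pi_z,\pi_{z'})\ge\Delta j/(2T)$. Draw $z$ uniformly. At least $T$
pairs supply no target, so any guess $\hat z$ errs in at least $T/2$ places on average. Letting
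$\pi_{\hat z}$ be nearest to $\hat\pi$ shows that $\E\,W(\hat\pi,\pi_z)\ge\Delta/8$. \qed
\end{proof}

Together, the two theorems show that every convex class satisfies
\begin{equation}\label{eq:inf}
c\,\psi(m)\ \le\ R(m,\infty)\ \le\ C\,\big(\psi(m)+1/m\big)\log^8m .
\end{equation}

Up to logarithms and the term $1/m$, $\psi(m)$ is also the minimax $L_1$ error for learning one function
in $\F$ from $m$ exact labels. Indeed, for $\delta\ge1/m$, with probability $1-m^{-2}$ every consistent
function is within $\delta$ of the target outside a set of measure $C(1+\fat(c\delta))\log^2(m)/m$
\cite{ab}. Summing over dyadic $\delta$ gives the upper bound. For the lower bound, put mass $1/(2m)$ on
each of $k-1$ points of a shattered $k$-set, put the rest on the last point, and draw the target from the
vertices of the cube.

Suppose now that $\gamma_k\asymp k^{-1/p}$. This holds with $p=1$ for monotone functions, with $p=q/s$
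for $s$-smooth functions on $[0,1]^q$, and with $p=2$ for norm-bounded linear functions on the unit ball
of a Hilbert space. Write $\ell=\min\{m,\log T\}$. We may discard labels so that $m\le\ell^{1+2/p}$, and
therefore, up to powers of $\log\ell$,
\[
R(m,T)\approx
\begin{cases}
\ell^{-1/p}, & p\ge1,\\
\ell^{-1/p}+\ell^{-(1+p)/2}\,m^{-(1-p)/2}, & p<1.
\end{cases}
\]
This answers the noisy version of the allocation question of \cite{yhc15} for such classes. With $N=mT$
labels in total, the best risk is about $(\log N)^{-1/p}$. For $p\ge1$ it is reached with about $\log N$
labels per task. For $p<1$ it requires about $(\log N)^{1+2/p}$, as many as are needed to learn each
target to that accuracy.

For $p\ge1$ the rate is the same in the noise-free model of \cite{yhc15}. The last step of the above
proof does not use noise, and for $k=10m$ the measures $\nu_0,\nu_1$, placed on the vertices of the cube,
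cannot be distinguished by $m$ exact labels.

\section{Nonconvex Classes and an Application to Transfer Learning}

We next examine what survives without convexity, and then put the estimated prior to use on a new task.

\subsection{Rates for General Classes}

\begin{theorem}\label{thm:general}
For any class $\F$ and any $\D$, under \eqref{eq:cond} some estimator has risk at most
\[
C\eps+\frac{C\sqrt{H(\eps)}}{n}\,
\min\Big\{r\sqrt{H(\eps)},\ \int_\eps^2\sqrt{H(\delta)}\,\mathrm d\delta\Big\}.
\]
Moreover, $R(m,\infty)\ge c\gamma_{10m}$. In particular, $R(m,\infty)\to0$ if and only if
$\fat(\gamma)<\infty$ for all $\gamma>0$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:est} with $V=I$. Since $\log|S|\le2H(\eps)$, we have $\E\|G\|_*\le2\sqrt{H(\eps)}$
and $w_S(I)\le2r\sqrt{H(\eps)}$. Since $S\subseteq\conv(F-F)$, Dudley's entropy bound also gives
$w_S(I)\le C\eps\sqrt{H(\eps)}+C\int_\eps^2\sqrt{H(\delta)}\,\mathrm d\delta$. The upper bound follows,
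using $H(\eps)\le n$.

For the lower bound, let $\D$ be uniform on $10m$ points that are $(\gamma_{10m}/2)$-shattered. The code
$\mathcal C_{10m}$ gives $32^m$ functions at pairwise $L_1$ distance at least $\gamma_{10m}/10$. There are
only $\binom{11m}{m}\le(11e)^m<32^m$ monomials of degree at most $m$ in their values. So two priors,
supported on disjoint sets of these functions, have the same moments up to degree $m$. Under binary
noise they give the same law of the data.

The last claim follows from the two bounds and \eqref{eq:mv}, on fixing $\eps$ and taking
$n=\lfloor m/2\rfloor$. \qed
\end{proof}

For a class of pseudo-dimension $d$, take $\eps=1/m$. Then for $Cd\log m\le n\le m/2$,
\begin{equation}\label{eq:pdim}
R(m,T)\le\frac{Cd\log m}{\sqrt{mn}}\qquad\text{whenever }\log T\ge Cn\log m .
\end{equation}
By Theorem~\ref{thm:lower}, applied to the cube $[-1,1]^d$, this is optimal up to logarithms in $m$.

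If instead $\fat(\gamma)\le\gamma^{-p}$, take $n=\lfloor m/2\rfloor$. Optimizing $\eps$ shows that
$R(m,\infty)$ is $\tilde O(m^{-1/p})$ for $p\ge2$, as for convex classes. For $p<2$ we obtain only
$\tilde O(m^{-2/(2+p)})$. This exponent cannot be improved, so Theorem~\ref{thm:upper} fails without
convexity.

\begin{theorem}\label{thm:nonconvex}
For $0<p<2$ and every sufficiently large $m$, there is a class with $\fat(\gamma)\le\gamma^{-p}$ for all
$\gamma>0$ and $R(m,\infty)\ge m^{-2/(2+p)}(\log m)^{-C_p}$, where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
Let $s=\lceil10\log_2m\rceil$, $L=(s+1)m$, and $\theta_j=\pi j/L$ for $-L<j\le L$. The function
\[
\omega(\theta)=\Big(\frac{\sin(m\theta/2)}{m\sin(\theta/2)}\Big)^{2s}
\]
is a trigonometric polynomial of degree $s(m-1)$. If $P$ is a polynomial of degree at most $m$, then
$\omega(\theta)P(\sin\theta)$ has degree less than $L$, so
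$\sum_j(-1)^j\omega(\theta_j)P(\sin\theta_j)=0$. Let $\alpha_0$ and $\alpha_1$ be the laws of
$\sin\theta_j$ when $j$ is drawn with weight $\omega(\theta_j)$ from the even and the odd indices,
respectively. They are symmetric and share their first $m$ moments.

Each parity has total weight at least $\omega(0)=1$, while $\omega(\theta)\le4^{-s}$ for
$2\pi/m\le|\theta|\le\pi$. So $\alpha_b$ gives mass at least $1-m^{-6}$ to
\[
A_b=\{\sin\theta_j: j\equiv b \ (\mathrm{mod}\ 2),\ |\theta_j|\le2\pi/m\}.
\]
The sets $A_0$ and $A_1$ are at least $1/L$ apart.

Let $N\le m$ be a power of two, let $\D$ be uniform on $N$ points, and let $\chi_1,\ldots,\chi_N$ be the
Walsh functions on them. Write $f_a=\sum_ia_i\chi_i$, put $\eta=C\sqrt{N\log m}/m$, and define
\[
\F_0=\{t\chi_i+g:\ |t|\le1,\ i\le N,\ \|g\|_\infty\le\eta\}.
\]
If the $a_i$ are independent, and each is zero or has law $\alpha_0$ or $\alpha_1$, then Hoeffding's
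inequality and a union bound give $\P(\|f_a\|_\infty>\eta)\le m^{-3}$. Consider the Lindeberg
decomposition
\[
\alpha_0^{\otimes N}-\alpha_1^{\otimes N}
=\sum_{i=1}^N\alpha_0^{\otimes(i-1)}\otimes(\alpha_0-\alpha_1)\otimes\alpha_1^{\otimes(N-i)} .
\]
Restrict the $i$th term to the event $\|f_a-a_i\chi_i\|_\infty\le\eta$, and call the resulting sum $\mu$.
This event does not involve $a_i$, so $\mu$ still annihilates all polynomials of degree at most $m$. Under
$a\mapsto f_a$, the measure $\mu$ is supported on $\F_0$. It differs from
$\alpha_0^{\otimes N}-\alpha_1^{\otimes N}$ by total mass at most $2m^{-2}$.

The set $\mathcal A_b=\{f_a:a\in A_b^N,\ \|f_a\|_\infty\le\eta\}$ has mass $1-o(1)$ under
$\alpha_b^{\otimes N}$. Since $\|h\|_1\ge\|h\|^2/\|h\|_\infty$, the $L_1$ distance between $\mathcal A_0$
and $\mathcal A_1$ is at least
\[
\Delta=\frac{N}{2\eta L^2}\ge\frac{c\sqrt N}{m\log^{5/2}m}.
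\]
Integrating the $1$-Lipschitz function $\min\{\Delta,\mathrm{dist}(\cdot,\mathcal A_1)\}$ against $\mu$
shows that the normalized positive and negative parts of $\mu$ are at $W$-distance at least $\Delta/2$.
Under binary noise they give the same law of the data.

Choose $N$ to be the largest power of two with $N\eta^p\le1$. Then
$N\asymp(m/\sqrt{\log m})^{2p/(2+p)}$, so $N\le m$, and also $\eta\le1$. If $\F_0$ shatters $k$ points
with margin greater than $\eta$, the $N$ lines $\{t\chi_i\}$ realize all $2^k$ sign patterns. Each line
realizes at most $k+1$, so $k\le C\log m$. Now put $\F=\kappa\F_0$, where $(2\kappa)^{-p}=C\log m$. For
this class, $\fat(\gamma)$ is at most $N$ when $\gamma\le\kappa\eta$, at most $C\log m$ when
$\kappa\eta<\gamma\le2\kappa$, and zero beyond that. In each case it is at most $\gamma^{-p}$. Scaling
preserves equality of moments, so $R(m,\infty)\ge\kappa\Delta/8$. \qed
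\end{proof}

\subsection{Transfer from Short Tasks to a Long One}

Suppose that a new task, with target $f\sim\pi$, supplies $n$ examples with binary noise. The learner
then chooses an action $a$ and suffers a loss $\Lambda(a,f)\in[0,1]$, which is $\sqrt n$-Lipschitz in $f$
with respect to $L_2(\D)$. This scaling allows the loss to detect errors of the size that $n$ examples
leave. One example is $\min\{1,\sqrt{n/d}\,\|a-f\|\}$.

\begin{theorem}\label{thm:transfer}
Let $\F$ have pseudo-dimension $d$, and let $0<\beta<1$. Given $\exp(O(m\log m))$ past tasks with
$m=\tilde O(d\sqrt n/\beta)$ labels each, some rule has expected loss within $\beta$ of the Bayes risk, for
every prior $\pi$.
\end{theorem}

\begin{proof}
By \eqref{eq:chi} and Pinsker's inequality, the laws of $n$ examples under $f$ and $f'$ are within
$\sqrt n\|f-f'\|$ in total variation. The expected loss of any fixed rule is therefore a
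$2\sqrt n$-Lipschitz function of $f$. Hence a rule that is $(\beta/2)$-optimal for $\hat\pi$ is within
$\beta/2+4\sqrt n\,W(\hat\pi,\pi)$ of optimal for $\pi$. By \eqref{eq:pdim}, we can achieve
$\E\,W(\hat\pi,\pi)\le Cd\log(m)/m$. \qed
\end{proof}

\section{Open Problems}

The values of $\ell$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor $O(\log^2m)$, so
the theorems do not resolve the dependence on $T$ when $T$ is polynomial in $m$. Can this gap, and the
logarithms in \eqref{eq:inf}, be removed? What determines the rate for an individual nonconvex class, or
for a fixed $\D$? What happens when the regression functions lie outside $\F$, and the goal is the law of
their projections onto $\F$?

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app}

We begin with the smoothing kernel. Like the kernel of Yudin \cite{yudin}, it is the squared modulus of a
Fourier transform. Here we transform a truncated Gaussian, which makes the bounds independent of the
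dimension.

\begin{lemma}\label{lem:kernel}
Let $S\ne\{0\}$ be a nonempty finite symmetric subset of a Euclidean space $E$, let $V\succ0$, and let
$w=w_S(V)$. There is a random vector $Z_0$ with a smooth density $p$ such that:
\begin{enumerate}
\item[(a)] $\E\|Z_0\|_*\le4\,\E\|V^{1/2}G\|_*$ for every seminorm $\|\cdot\|_*$;
\item[(b)] for $u\in\conv\,S$, $y\in E$, and $j\ge1$,
\[
\int|\partial_{u+y}^j\,p|\le\big(4w+4\sqrt j\,\|V^{-1/2}y\|\big)^j .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
After a linear change of variables, $V=I$. Let $\phi$ be the standard Gaussian density, and let
$\chi=c_0(1-h_S/(4w))_+$, with $c_0$ chosen so that $\E\chi(G)^2=1$. Since $\P(h_S(G)\le2w)\ge1/2$, we
have $c_0^2\le8$. Since $w\ge\sqrt{2/\pi}\max_{v\in S}\|v\|$, we have $\|\nabla\chi\|\le1$ almost
everywhere. Define
\[
\zeta(x)=(4\pi)^{-(\dim E)/2}\int e^{\mathrm i\langle x,\xi\rangle/2}\,
\chi(\xi)\sqrt{\phi(\xi)}\,\mathrm d\xi,\qquad p=|\zeta|^2 .
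\]
This transform is unitary, so $p$ is a probability density.

The Hermite polynomials multiplied by $\sqrt\phi$ are eigenfunctions of the transform. Thus
$\zeta=\tilde\chi\sqrt\phi$, where the Hermite coefficients of $\tilde\chi$ and $\chi$ have the same
moduli. It follows that $\E\|\nabla\tilde\chi(G)\|^2=\E\|\nabla\chi(G)\|^2\le1$. The Gaussian
transportation inequality \cite{talagrand} and the logarithmic Sobolev inequality \cite{gross} give a
coupling with
\[
\E\|Z_0-G\|^2\le2\,\mathrm{KL}(p\,\|\,\phi)\le4\,\E\|\nabla\tilde\chi(G)\|^2\le4 .
\]
A seminorm has Lipschitz constant at most $\sqrt{\pi/2}\,\E\|G\|_*$, and (a) follows.

On the support of $\chi$ we have $|\langle\xi,u\rangle|\le4w$. For $1\le i\le j$, the norm of
$\langle\xi,y\rangle$ in $L_{2i}(\chi^2\phi)$ is at most $8^{1/(2i)}\sqrt{2i}\,\|y\|\le4\sqrt j\,\|y\|$. By
Plancherel's theorem, $\|\partial^i_{u+y}\zeta\|_{L_2}\le(2w+2\sqrt j\,\|y\|)^i$ for $0\le i\le j$. The
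Leibniz rule and the Cauchy--Schwarz inequality give (b). \qed
\end{proof}

The estimator first locates each target roughly and then corrects the bias, as in local moment matching
\cite{hjw}. The use of a seminorm that compares only pairs of net points follows Yatracos \cite{yatracos}.

\begin{proof}[of Lemma~\ref{lem:est}]
Let $A\ge4$ be a large constant. Multiply $V$ by $t^2$, where $t=A(\eps/(\sigma\sqrt n)+w_S(V)/n)$. It
then suffices to prove the bound $C\eps+C\,\E\|V^{1/2}G\|_*$ under the assumptions
\[
w_S(V)\le n/A,\qquad V\succeq\sigma^2I,\qquad \sigma=A\eps/\sqrt n .
\]

\emph{Smoothing.} Let $Z=Z_0+V^{1/2}G$, with $Z_0$ from Lemma~\ref{lem:kernel} independent of $G$. For
$x\in E$, let $q(x)$ be a point of $F$ nearest to $x$ in $\|\cdot\|_*$. Let $\Phi(x)\in\mathbb R^F$ be the
law of $q(x+Z)$. Let $P$ be the orthogonal projection onto $E$, and put
$\bar\pi=\int\Phi(Pf)\,\pi(\mathrm df)$.

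For $f\in\F$, choose $f^\circ\in F$ with $\|f-f^\circ\|\le\eps$. With $x=Pf+Z$,
\[
\|q(x)-f^\circ\|=\|q(x)-f^\circ\|_*\le2\|x-f^\circ\|_*\le2\eps+2\|Z\|_* .
\]
Hence $W(\pi,\bar\pi)\le3\eps+10\,\E\|V^{1/2}G\|_*$. Since $F$ has diameter at most $2$, it remains to
estimate $\bar\pi$ to within $C\eps$ in the $\ell_1$ norm.

We need two bounds on derivatives. First, $\Phi$ is the average, against $p$, of translates of a function
whose values are probability vectors. So Lemma~\ref{lem:kernel}(b) gives
\begin{equation}\label{eq:d1}
\|\partial_v^n\Phi(x)\|_1\le(8n/A)^n\qquad\text{for all } x\in E,\ v\in\conv\,S+\eps B .
\end{equation}
Second, each coordinate has the form $\Phi_g(x)=\E\varphi_g(x+V^{1/2}G)$ with $0\le\varphi_g\le1$.
Parseval's identity for the Hermite expansion of $\varphi_g(x+V^{1/2}\cdot)$ bounds the Hilbert--Schmidt
norms of the derivatives:
\begin{equation}\label{eq:d2}
\|D^j\Phi_g(x)\|_{\mathrm{HS}}^2\le j!\,\sigma^{-2j}.
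\end{equation}

\emph{Localization.} Consider one task, and condition on its target $f$. Let $\tilde f\in F$ minimize the
squared error on the first $\lceil m/2\rceil$ examples. If $g\in F$ has $\|g-f\|=\Delta\ge2\eps$, then
$(Y-g(X))^2-(Y-f^\circ(X))^2$ is bounded by $12$, has mean at least $3\Delta^2/4$, and has second moment
at most $81\Delta^2$. Bernstein's inequality and a union bound give
$\P(\|\tilde f-f\|>tr)\le e^{n(1-ct^2)}$ for $t\ge2$. So $\tau=2+\|\tilde f-f\|/r$ satisfies
$\E\tau^{2n}\le C_2^{2n}$, for a universal constant $C_2$. Moreover,
\[
v:=Pf-\tilde f=(f^\circ-\tilde f)+(Pf-f^\circ)\in\tau\,(\conv\,S+\eps B).
\]

\emph{Correction.} From the remaining examples, form $n$ disjoint batches of size
$b=\lfloor m/(2n)\rfloor\ge m/(4n)$. Fix an orthonormal basis $(e_a)$ of $E$, and let $\hat v_i$ be the
average over batch $i$ of $(Y-\tilde f(X))\sum_ae_a(X)e_a$. Given $f$ and $\tilde f$, the $\hat v_i$ are
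independent with mean $v$, and for $u\in E$,
\begin{equation}\label{eq:second}
\E\langle u,\hat v_i\rangle^2\le(\|v\|^2+9/b)\,\|u\|^2\le10\,\tau^2r^2\|u\|^2 .
\end{equation}
The task contributes the vector
\[
U=\sum_{j=0}^{n-1}\frac1{j!}\,D^j\Phi(\tilde f)[\hat v_1,\ldots,\hat v_j]\ \in\ \mathbb R^F .
\]
Its conditional mean is the Taylor polynomial of $\Phi$ about $\tilde f$, evaluated at $Pf$. By
\eqref{eq:d1}, the remainder has $\ell_1$ norm at most $(8n\tau/A)^n/n!\le(8e\tau/A)^n$. For
$A\ge8e^2C_2$, this gives $\|\E U-\bar\pi\|_1\le e^{-n}\le\eps$.

By \eqref{eq:d2} and \eqref{eq:second}, the $j$th term of the coordinate $U_g$ has conditional second
moment at most
\[
\frac1{j!}\Big(\frac{10\tau^2r^2}{\sigma^2}\Big)^j
\le\frac{n^j}{j!}\Big(\frac{\tau r}{\eps}\Big)^{2j}\le e^n\Big(\frac{\tau r}{\eps}\Big)^{2n}.
\]
As $|F|\le e^n$, the average $\bar U$ over the $T$ tasks satisfies
$\E\|\bar U-\E U\|_1\le(Cr/\eps)^n/\sqrt T$. This is at most $e^{-n}\le\eps$ when the constant in
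\eqref{eq:cond} is large. Let $\hat\pi$ be a probability vector nearest to $\bar U$ in $\ell_1$. Then
$\E\|\hat\pi-\bar\pi\|_1\le4\eps$. \qed
\end{proof}

The remaining proof combines two ideas from convex geometry: the optimality conditions of an extremal
position \cite{ft}, and Pisier's method for isolating the linear part of a function \cite{pisier}. Noise
has been fitted to a convex body in a similar spirit in differential privacy \cite{ht}.

\begin{proof}[of Lemma~\ref{lem:pos}]
Let $K=\conv\,S$. Taking $t=2n$ in the hypothesis shows that $K\subseteq2nB$.

\emph{The extremal covariance.} Choose $\Gamma\succeq0$ to minimize $w_S(I/n+\Gamma)+(n/2)\tr\Gamma$. The
minimum exists because this function is continuous and coercive. Put $V=I/n+\Gamma$ and
$\xi=V^{-1/2}G$. Let $v(G)\in S$ maximize $\langle\xi,\cdot\rangle$, so that $v(G)=\nabla h_S(\xi)$ almost
surely. Let $M\succeq0$ be the Hessian at $0$ of the convex function $y\mapsto\E h_S(\xi+y)$.

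By Gaussian integration by parts, $\E[v(G)\xi^{\top}]=MV^{-1}$, and the gradient of $\E h_S(\xi)$ with
respect to the covariance of $\xi$ is $M/2$. The gradient of $w_S$ at $V$ is therefore $-Q/2$, where
$Q=V^{-1}MV^{-1}$. Optimality gives $Q\preceq nI$ and $(nI-Q)\Gamma=0$. In particular $Q$ commutes with
$V$. In a suitable orthonormal basis, $V=\mathrm{diag}(s_i^2)$ and $Q=\mathrm{diag}(q_i)$, with
\[
0\le q_i\le n,\qquad s_i\ge n^{-1/2},\qquad q_i=n\ \text{ whenever }s_i>n^{-1/2}.
\]
It follows that
\[
w_S(V)=\E\langle v(G),\xi\rangle=\sum_iq_is_i^2\ \ge\ n\,\tr\Gamma ,
\]
so we need only bound this sum. Put $a_i=q_is_i^3$, and order the coordinates so that
$a_1\ge a_2\ge\cdots$. The component of degree one in the Hermite expansion of $v(G)$ is
$\Lambda=(a_iG_i)_i$. In particular $\sum_ia_i^2\le4n^2$.

\emph{A Gaussian vector near $K$.} Let $L=\lceil\log_2(2n)\rceil$. By Bernstein's inequality for
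polynomials, $|P'(0)|\le2L\max_{[-1/2,1/2]}|P|$ when $\deg P\le L$. By the Hahn--Banach theorem, some
signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $2L$, has $\int P\,\mathrm d\nu=P'(0)$
for all such $P$. With $G'$ an independent copy of $G$, define
\[
x(G)=\int\E\big[v(tG+\sqrt{1-t^2}\,G')\,\big|\,G\big]\,\nu(\mathrm dt).
\]
Since $K$ is convex and symmetric, $x(G)\in2LK$. This operation multiplies the Hermite component of degree
$j$ by $\int t^j\,\nu(\mathrm dt)$. So $x(G)-\Lambda$ has components only in degrees above $L$, and
\[
\|x(G)-\Lambda\|_{L_2}\le2L\cdot2^{-L-1}\cdot2n\le L .
\]

\emph{The leading coordinates.} Let $1\le k\le n$. The set $2LK$ is covered by at most $e^k$ balls of
radius $2Ln/k$. So there is a random vector $\hat\Lambda$, taking at most $e^k$ values, with
$\|\Lambda-\hat\Lambda\|_{L_2}\le3Ln/k$.

For any event $\mathcal A$ we have $\|\E[G\mid\mathcal A]\|^2\le2\log(1/\P(\mathcal A))$. Hence the numbers
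$\theta_i=\E\big[\E[G_i\mid\hat\Lambda]^2\big]\in[0,1]$ have sum at most $2k$, and
\begin{equation}\label{eq:tail}
\sum_{i>2k}a_i^2\le\sum_ia_i^2(1-\theta_i)\le\|\Lambda-\hat\Lambda\|_{L_2}^2\le(3Ln/k)^2 .
\end{equation}
Taking $k=\lfloor i/3\rfloor$ gives $a_i\le CLn\,i^{-3/2}$ for $3\le i\le2n$. The same bound holds for
$i\le2$, since $a_i\le2n$. As $q_is_i^2=q_i^{1/3}a_i^{2/3}$, we obtain
\[
\sum_{i\le2n}q_is_i^2\le CL^{2/3}n\sum_{i\le2n}\frac1i\le CL^2n .
\]

\emph{The remaining coordinates.} Let $\Pi$ be the projection onto the coordinates $i>2n$, and let
$K'=(\Pi K)\cap B$. The set $\Pi S$ satisfies the hypotheses of \eqref{eq:ms} with $a=k=2n$. Since $h_{K'}$
is $1$-Lipschitz, $h_{K'}(G)$ has variance at most $1$. Thus $\|h_{K'}(G)\|_{L_2}\le CL^3\sqrt n$.

Next, $\Pi x(G)\in(2L+\|\Pi x(G)\|)K'$, and \eqref{eq:tail} with $k=n$ gives $\|\Pi x(G)\|_{L_2}\le4L$.
Because $x(G)-\Lambda$ is orthogonal to all linear functions of $G$,
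\[
\sum_{i>2n}a_i=\E\langle G,\Pi x(G)\rangle\le6L\,\|h_{K'}(G)\|_{L_2}\le CL^4\sqrt n .
\]
Finally $q_is_i^2=a_i/s_i\le\sqrt n\,a_i$, so these coordinates contribute at most $CL^4n$. \qed
\end{proof}

\end{document}
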